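# Independent Tour Sums in Polynomial Time for Metropolis-Hastings Samplers with a Known Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative simulation cuts a Markov chain into tours whose lengths and sums are independent and identically distributed. The usual recipe gives exponentially long tours for a high-dimensional Metropolis random walk, and none at all for a random scan on a continuous space. We show that exactly i.i.d. lengths and sums can nevertheless be produced from the unmodified sampler, at a constant multiple of its expected cost. The user must supply a lower bound on the spectral gap and crude bounds on the target and proposals. For block and random scan samplers that sometimes reject, the method treats functions with finitely many values. For other functions, and for deterministic scans, independent noise of arbitrarily small variance is added to the recorded values. On smooth strongly log-concave targets, with Gaussian random walk updates, the mean tour length is polynomial in the dimension and the condition number. We also show that the restriction on the function cannot simply be dropped.

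# 1 Introduction

Suppose $\Phi=\{X^{(0)},X^{(1)},\ldots\}$ is a Markov chain with kernel $P$ and invariant distribution $\pi$, and that we estimate $E_\pi g$ by an ergodic average. Regenerative simulation (RS) attaches a standard error to this estimate. It requires random times $0=T_0<T_1<\cdots$ for which the tour lengths and tour sums

$$N_r=T_r-T_{r-1},\qquad S_r=\sum_{t=T_{r-1}}^{T_r-1}g(X^{(t)}) \tag{1}$$

form i.i.d. pairs (Hobert et al., 2002; Mykland et al., 1995). The times are customarily found by splitting a one-step minorization

$$P(x,\cdot)\ge s(x)Q(\cdot),\qquad E_\pi s>0, \tag{2}$$

as in Athreya and Ney (1978) and Nummelin (1978).

Neath and Jones (2009) constructed such minorizations for variable-at-a-time samplers with a deterministic scan. Their regenerations require every component to move, and with ten components they observed a mean tour length of 10,732. They left open how to implement RS for random scans (their Remark 8) and for the high-dimensional Metropolis random walk (their Section 4.2.5). Gilks et al. (1998) had already noted that regenerations become rare as the dimension grows. No better choice of $s$ and $Q$ resolves these two problems; see Remark 1 and Theorem 4 below.

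Several alternatives are known. One can alter the sampler so that it regenerates (Brockwell and Kadane, 2005; Wang et al., 2021), or estimate the asymptotic variance from a coupling (Douc et al., 2022). One can also split $P^m$ in place of $P$. That ordinarily requires an intractable $m$-step density, and the tours are then only one-dependent (Henderson and Glynn, 2001). Ney and Nummelin (1987) observed that an additive functional has i.i.d. increments between suitable times if the joint law of the state and the sum satisfies a minorization. Their minorization is a hypothesis, and they give no means of simulating the split.

We construct such a minorization, with constant success probability, and simulate it in polynomial expected time. No coupling is needed. The inputs, listed in Assumption 1, are a lower bound $\gamma$ on the spectral gap, a number $n_0$ of iterations in which every component is likely to move, and a logarithmic size parameter $\Lambda$. In our examples $\Lambda$ is of order $d\log d$ in dimension $d$. Let $m$ be of order $\Lambda(n_0+\Lambda/\gamma)$. Our main results, Theorems 2 and 3, are as follows.

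- For a block or random scan sampler and a partition of the state space into $q$ cells, the tours' vectors of occupation times are exactly i.i.d. The mean tour length is $O(q^2m^2/\beta)$, where $\beta$, assumed positive, measures how often the sampler both accepts and rejects in each cell.
- For any of these samplers or a deterministic scan, and for $g$ bounded by $G$ outside a very rare set, add independent $\mathrm N(0,\sigma^2)$ noise to the recorded values. Then the pairs (1) are exactly i.i.d., with mean tour length $O(m+G^2m^2/\sigma^2)$.

To our knowledge these are the first polynomial bounds for i.i.d. tour sums of these samplers. They answer both questions of Neath and Jones (2009) at the level of computational complexity, with two caveats. The supplied bounds are needed for validity, not only for speed. Also, the polynomials have high degree, so we do not claim a practical method.

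The construction has two steps. First, we decide whether a regeneration occurred somewhere in a long stretch, almost always without finding out where. The idea of running an exponentially costly correction with exponentially small probability is borrowed from Göbel et al. (2024), who use it for perfect sampling on finite spaces. Second, we hide the contribution of that stretch in randomness gathered earlier in the run.

Section 2 describes the samplers and carries out the first step. Section 3 carries out the second and bounds the tour lengths. Section 4 treats log-concave targets and gives a function for which short tours are impossible.

# 2 Splitting many iterations at once

## 2.1 Samplers and assumptions

Let $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_J$ carry a product reference measure $\mu$, and let $\pi$ also denote the target density, assumed positive. Let $P_i$ be a Metropolis-Hastings update of component $i$, with proposal density $p_i(x,\cdot)$ bounded by a known constant $\bar p$. We consider

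$$P_{mix}=\sum_{i=1}^J r_iP_i\qquad\text{and}\qquad P_{comp}=P_1\cdots P_J ,$$

where the $r_i$ are selection probabilities. Block updating is the case $J=1$. Write $P$ for the sampler and $P^*$ for its time reversal, which is $P_{mix}$ or $P_J\cdots P_1$, respectively.

One application of $P$ is an *iteration*, and this is our unit of work. We assume exact real arithmetic and the ability to evaluate $p_i$, to evaluate $\pi$ up to a constant, and to run side simulations from any state. Norms and inner products of functions are those of $L^2(\pi)$. The letter $C$ denotes universal constants.

*Remark* 1. If $J\ge2$ and the factors of $\mu$ are nonatomic, then $P_{mix}$ satisfies no minorization (2). Indeed, (2) implies $Q\le\pi/E_\pi s$. But $P_{mix}(x,\cdot)$ is carried by the $\pi$-null set of points that share a component with $x$.

**Assumption 1.** *We know $\gamma\in(0,1)$, positive integers $n_0$ and $\Lambda$, sets $D\subseteq D'\subseteq\mathsf X$ whose membership we can test, and a point $x_0\in D$, such that the following hold with*

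$$\eta=\frac1{500\Lambda},\qquad n_1=\left\lceil\frac{\Lambda+\log(1/\eta)}{\gamma}\right\rceil,\qquad M=(n_0\bar p)^J .$$

(A1) *$\|Pf\|\le(1-\gamma)\|f\|$ whenever $E_\pi f=0$.*

(A2) *Call $n_0$ consecutive iterations* complete *if they accept a proposal for every component and all $n_0+1$ of their states lie in $D'$. From every $x\in D$, under both $P$ and $P^*$, the first $n_0$ iterations are complete with probability at least $1-\eta$.*

(A3) *$\pi(D^c)\le\eta$, $\ \pi(\mathsf X\setminus D')\le\eta e^{-2\Lambda}/n_1$, and $\pi(x)\ge Me^{-\Lambda}$ for $x\in D$.*

The set $D'$ serves only to accommodate unbounded $g$; otherwise one may take $D'=\mathsf X$. Throughout, put

$$n=2n_0+n_1,\qquad j=6\Lambda,\qquad m=jn .$$

## 2.2 Basic technique: Bernoulli factories

A *$p$-coin* is a source of independent Bernoulli($p$) variables, where $p$ need not be known. Huber (2016) proved the following. If $c>1$ and $0<e<1$ are known and $cp\le1-e$, then a $cp$-coin can be simulated exactly with at most $9.5c/e$ flips of a $p$-coin on average.

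Such factories have been combined with regeneration for perfect sampling by Flegal and Herbei (2012) and Lee et al. (2014). We need two routine consequences of Huber's result.

**Lemma 1.** *Let $\lambda=1-10\eta$.*

(i) *If $u\ge1-5\eta$, then a $(\lambda/u)$-coin can be simulated with at most $C$ flips of a $u$-coin on average.*

(ii) *If $\theta=p/p'\in[1/5,1/3]$, then a $\frac65(1-\theta)$-coin can be simulated with at most $C/p'$ flips of a $p$-coin and a $p'$-coin on average.*

*Proof.* (i) Draw $\Gamma$ with $\Pr(\Gamma=i)=\lambda(1-\lambda)^i$ for $i\ge0$. Flip $\Gamma$ coins of probability $(1-u)/(10\eta)\le1/2$, and report heads if all are heads. This has probability $\lambda\sum_i(1-u)^i=\lambda/u$. The expected number of $u$-flips is at most $(10\eta/\lambda)\cdot19/(10\eta)\le20$.

(ii) Repeatedly choose one of the two coins at random and flip it, stopping at the first head. The last coin is the $p$-coin with probability $\omega=p/(p+p')\le1/4$, and at most $2/p'$ flips are used on average. This is the two-coin algorithm of Gonçalves et al. (2017).

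Now draw $\Gamma$ with $\Pr(\Gamma=i)=2^{-i}$ for $i\ge1$, and flip $\Gamma$ coins of probability $2\omega\le 1/2$. All are heads with probability $\sum_{i\ge1}\omega^i=\theta$. Since $\frac65(1-\theta)\le24/25$, one more use of Huber's factory finishes the proof. □

Call $n$ consecutive iterations a *stretch*. A stretch is *regular* if its first $n_0$ iterations are complete, its last $n_0$ iterations are complete, and all its states lie in $D'$.

**Lemma 2.** *The sub-probability kernel of a regular stretch has a density $k(x,y)$ with respect to $\mu$. Given $x$ and $y$, a $k(x,y)/M$-coin can be flipped with work at most $Cn$. Under Assumption 1,*

$$1-4\eta\le\frac{k(x,y)}{\pi(y)}\le1+\eta\qquad\text{for all }x,y\in D. \tag{3}$$

*Proof.* Consider first $n_0$ complete iterations from $x$. Fix which components are updated and which proposals are accepted. The path then has a density in its accepted values. This density is a product of selection probabilities, densities of accepted moves and rejection probabilities. Integrate out all but the last accepted value of each component, and sum over the patterns. This gives a density $k_0(x,y)$ for the final state.

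Define $k_0^*$ in the same way from $P^*$. Applying detailed balance to each accepted move gives, for all $x$ and $y$,

$$\pi(x)k_0(x,y)=\pi(y)k_0^*(y,x). \tag{4}$$

To flip a $k_0(x,y)/M$-coin, draw $t_1,\ldots,t_J$ independently and uniformly from $\{1,\ldots,n_0\}$. Run the sampler from $x$, with one change. If iteration $t_i$ updates component $i$, from state $z$ say, then report tails with probability $1-p_i(z,y_i)/\bar p$, and otherwise use $y_i$ as the proposal. At the end, report heads if two things hold: the states stayed in $D'$, and for each $i$ the last accepted proposal for component $i$ occurred at iteration $t_i$.

Grouping the terms of $k_0$ by the times of last acceptance shows that heads has probability $k_0(x,y)/(n_0\bar p)^J$. In particular $k_0\le M$, and likewise $k_0^*\le M$.

For $k$, simulate $n_0+n_1$ iterations from $x$, ending at $z$. Report tails if they already violate regularity. Otherwise flip the $k_0(z,y)/M$-coin.

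It remains to prove (3). For $x,y\in D$, let $f_x=k_0(x,\cdot)/\pi$ and $f_y^*=k_0^*(y,\cdot)/\pi$. By (4) and (A3), both functions are bounded by $e^\Lambda$. By (A2), both have $\pi$-integral in $[1-\eta,1]$. Hence $\|f_x\|\,\|f_y^*\|\le e^\Lambda$, and (A1) gives

$$\left|\langle f_x,P^{n_1}f_y^*\rangle-E_\pi f_x\,E_\pi f_y^*\right|\le e^{\Lambda}(1-\gamma)^{n_1}\le\eta .$$

By (4), the inner product would equal $k(x,y)/\pi(y)$ if the middle $n_1$ iterations were allowed to leave $D'$. Forbidding this lowers it by at most $e^{2\Lambda}n_1\pi(\mathsf X\setminus D')\le\eta$. □

## 2.3 An $m$-step split

An *$m$-step split* is a procedure that, started from $X^{(0)}=x\in D$, generates $m$ iterations of the sampler and a bit $\delta$. We require that $\delta=1$ only if the states stay in $D'$, and that

$$\Pr{}_x(\delta=1,\ X^{(m)}\in A)=\epsilon\,\nu(A), \tag{5}$$

where $\epsilon>0$ and the probability measure $\nu$ do not depend on $x$.

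**Theorem 1.** *Under Assumption 1 there is an $m$-step split with $\epsilon\ge1/2$ and $\nu(\cdot)\le3\pi(\cdot)$. Its expected work, from any $x\in D$, is at most $Cm$.*

*Proof.* Let $u(x)=\int_Dk(x,y)\mu(dy)$ be the probability that a stretch from $x$ is regular and ends in $D$. A $u(x)$-coin costs one simulated stretch. By (3) and (A3), $u(x)\ge1-5\eta$ on $D$.

Run the sampler for $j$ stretches, with endpoints $z_0=x,z_1,\ldots,z_j$. Examine them in order. *Keep* stretch $i$ if it is regular, ends in $D$, and passes a $\lambda/u(z_{i-1})$-coin. As soon as a stretch is not kept, set $\delta=0$. By Lemma 1(i), all this takes expected work $Cm$. A kept stretch has kernel

$$K(x,dy)=\frac{\lambda}{u(x)}\,k(x,y)I_D(y)\,\mu(dy),$$

whose total mass is $\lambda$ for every $x\in D$.

Suppose all stretches are kept. Imagine that stretch $i$ is *marked*, independently, with probability $\theta(z_{i-1},z_i)$, where

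$$\theta(x,y)=\frac{u(x)\,k(x_0,y)}{4\,k(x,y)} .$$

Since $\eta\le1/500$, (3) puts $\theta$ in $[1/5,1/3]$. Let $\delta=1$ if at least one stretch is marked.

A kept and marked stretch has kernel $\nu_0(dy)=\frac\lambda4k(x_0,y)I_D(y)\mu(dy)$, which does not depend on $x$. A kept and unmarked stretch therefore has constant mass $\rho=\lambda(1-u(x_0)/4)$. Decomposing according to the first mark,

$$\Pr{}_x(\delta=1,\ X^{(m)}\in\cdot)=\sum_{i=1}^j\rho^{\,i-1}\,\nu_0K^{j-i}.$$

This is (5), with $\epsilon=\lambda^j-\rho^j\ge0.88-0.76^6>1/2$. Moreover $\epsilon\nu\le K^j(x,\cdot)\le(1+\eta)\pi$, because $\lambda\le u$. Thus $\nu(\cdot)\le3\pi(\cdot)$.

The marks themselves are never generated. We need only the event that there are none, whose conditional probability is

$$\prod_{i=1}^j\bigl(1-\theta(z_{i-1},z_i)\bigr)=\left(\frac56\right)^{j}\,\prod_{i=1}^j\frac65\bigl(1-\theta(z_{i-1},z_i)\bigr).$$

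First flip a $(5/6)^j$-coin, and set $\delta=1$ if it shows tails. On heads, flip one coin for each of the remaining $j$ factors, and set $\delta=0$ exactly when all are heads.

For these coins use Lemma 1(ii), with $p=u(x)k(x_0,y)/(4M)$ and $p'=k(x,y)/M$. By (3) and (A3), $p'\ge e^{-\Lambda}/2$, so each coin takes expected work at most $Ce^\Lambda n$. They are needed with probability $(5/6)^{6\Lambda}\le e^{-\Lambda}$. Their total expected cost is therefore at most $Cjn=Cm$. □

# 3 Regenerative simulation

After a successful split, the new state is independent of the state $m$ iterations earlier. It is not independent of the $m$ states in between, which contribute to the tour sum. We now remove this dependence in two settings.

(a) $P=P_{mix}$, possibly with $J=1$, and $A_1,\ldots,A_q$ is a partition of $\mathsf X$. The *summary* of a tour is the vector of times that it spends in the cells. It determines (1) for every $g$ that is constant on the cells.

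(b) $P$ is either sampler, $|g|\le G$ on $D'$, and we record $g(X^{(t)})+\sigma Z_t$. The $Z_t$ are independent standard normal variables, independent of the chain. The *summary* of a tour is its length together with the sum of its recorded values. Here we put $q=1$.

In setting (a) the noise comes from the sampler's own rejections. Let $a(x)$ be the probability that an iteration from $x$ accepts. A *visit* to $x$ lasts until the next acceptance. Its duration $H$ is geometric on $\{1,2,\ldots\}$ with success probability $a(x)$, and is independent of the next state.

For each visit, draw an independent copy $H'$ of $H$. Call the visit *fair* if $\{H,H'\}=\{1,2\}$. This can be decided with at most two extra proposals. By symmetry, a fair visit is equally likely to last one or two iterations. The device is von Neumann's (1951), and a similar extraction of Bernoulli noise appears in local limit theory (McDonald, 1979).

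Define an integer $L$, a density $b$ and a set $\mathcal I$ by the following table.

| Setting | $L$ | $b$ | $\mathcal I$ |
|---|---|---|---|
| (a) | $(2qm)^2$ | Binomial$(L,1/2)$ | $\{0,\ldots,m\}$ |
| (b) | $\lceil(2Gm/\sigma)^2\rceil$ | $\mathrm N(0,L\sigma^2)$ | $[-Gm,Gm]$ |

Let $\underline b(v)=\min_{w\in\mathcal I}b(v-w)$.

Draw $X^{(0)}\sim\nu$ by repeating the split from $x_0$ until $\delta=1$. Then run the sampler in successive *rounds*, as follows.

1. In setting (a), run until $L$ fair visits to each cell have been completed in this round. Let $B_c$ be the number of the first $L$ fair visits to $A_c$ that lasted two iterations. In setting (b), run for $L$ iterations, and let $B_1$ be the sum of their noise terms $\sigma Z_t$.
2. Continue, if necessary, until the chain is in $D$.
3. Perform the $m$-step split. Let $W=(W_1,\ldots,W_q)$ be the contribution of the $m$ states from which its iterations start. This is their vector of occupation times in (a), and the sum of their values of $g$, without noise, in (b).
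4. If $\delta=1$, end the tour with probability
$$\prod_{c=1}^q\frac{\underline b(B_c+W_c)}{b(B_c)} . \tag{6}$$

When $\delta=1$ each $W_c$ lies in $\mathcal I$, so (6) is at most one. The side computations decide only where the cuts fall, and the path is an ordinary run of the sampler.

**Theorem 2.** *Use any $m$-step split, and suppose the rounds have almost surely finite length. In either setting the tour summaries are i.i.d., and $X^{(T_r)}\sim\nu$ is independent of the first $r$ summaries. Given the earlier rounds, each round ends the current tour with the same probability, which is at least $\epsilon/2$.*

*Proof.* Fix a round. We define a $\sigma$-field $\mathcal G$ that contains everything before the round.

In setting (a), $\mathcal G$ also contains the sequence of states visited in steps 1 and 2, which visits in step 1 were fair, and all durations in these steps except the $qL$ that define $B$. Given the visited states, the pairs $(H,H')$ are independent and each is exchangeable. The choice of the $qL$ visits, and the visits at which steps 1 and 2 stop, depend only on the states and on which visits are fair. Given $\mathcal G$, the omitted durations are therefore independent and uniform on $\{1,2\}$.

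In setting (b), $\mathcal G$ also contains the path in steps 1 and 2, and all noise terms of the round except the $L$ that define $B$.

In both settings three facts follow.

- Given $\mathcal G$, the $B_c$ are independent with density $b$.
- The split starts from a $\mathcal G$-measurable state and uses fresh randomness. Hence $(\delta,W,Y)$ is conditionally independent of $B$, where $Y$ is the final state of the round.
- If the tour ends in this round, its summary is a function of $B+W$ and of $\mathcal G$-measurable quantities.

Let $dv$ denote counting measure in (a) and Lebesgue measure in (b). The denominator of (6) cancels the density of $B$. For measurable $A$ and $F$, we obtain

$$\begin{aligned}
\Pr(\text{tour ends},\ B+W\in F,\ Y\in A\mid\mathcal G)
&=E\left[\delta\,I_A(Y)\int I_F(v+W)\prod_c\underline b(v_c+W_c)\,dv\ \middle|\ \mathcal G\right]\\
&=\epsilon\,\nu(A)\int_F\prod_c\underline b(v_c)\,dv .
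\end{aligned}$$

The second equality uses translation invariance of $dv$, followed by (5).

Thus, given that the tour ends in this round, $Y$ has law $\nu$ and is independent of both $\mathcal G$ and $B+W$. Summing over rounds shows that $X^{(T_r)}\sim\nu$ is independent of the first $r$ summaries. The later tours are generated from $X^{(T_r)}$ and fresh randomness, by the same rule as the first. Hence the summaries are i.i.d.

Finally, $b$ is unimodal, so $\underline b$ is the minimum of two translates of $b$. They are $m$ apart in (a) and $2Gm$ apart in (b). Two translates of a unimodal density, a distance $\Delta$ apart, overlap in mass at least $1-\Delta\max b$. We have $\max b\le L^{-1/2}$ in (a) and $\max b\le(2\sigma\sqrt L)^{-1}$ in (b). In both cases $\int\underline b\ge1-1/(2q)$. The probability of ending the tour is therefore $\epsilon(\int\underline b)^q\ge\epsilon/2$. □

*Remark* 2. Theorem 2 uses no bound on the rate of convergence. The coalescence test in the read-once algorithm of Wilson (2000), when available, is an $m$-step split with $D=D'=\mathsf X$. With that split the method needs no such bound for its validity.

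*Remark* 3. Only the summaries are independent. The paths of consecutive tours are not, and this is why the obstruction in Remark 1 does not apply.

We now bound the cost. In setting (a), let

$$\beta=\min_c\ 2\int_{A_c}a(x)^3\bigl(1-a(x)\bigr)\,\pi(dx).$$

The procedure does not need to know $\beta$.

**Theorem 3.** *Suppose Assumption 1 holds, use the split of Theorem 1, and in setting* (a) *suppose $\beta>0$. Then the rounds are almost surely finite, so Theorem 2 applies. There is an integer $w$ such that*

$$\Pr(N_1>tw)\le4\,(7/8)^t,\qquad t=1,2,\ldots,$$

*where $w\le Cq^2m^2/\beta$ in setting* (a) *and $w\le C(m+G^2m^2/\sigma^2)$ in setting* (b). *In particular $EN_1\le Cw$. The expected work per tour, including all side computations, is at most $C\,EN_1$.*

*Proof.* See Appendix A. □

Appendix B gives the resulting standard errors.

# 4 Examples

## 4.1 Strongly log-concave targets

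Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is twice continuously differentiable and, after a change of scale,

$$\kappa^{-1}I\preceq\nabla^2U\preceq I . \tag{7}$$

Fix $\ell>0$ and consider three samplers:

1. the Metropolis random walk with $\mathrm N(0,\ell^2I/d)$ increments;
2. the uniform random scan of single coordinates, with $\mathrm N(0,\ell^2)$ increments;
3. the deterministic scan of the same coordinate updates.

In this section, $c>0$ and implied constants may depend on $\ell$.

**Corollary 1.** *Suppose* (7) *holds, and that we know $\kappa$ and a point $x_0$ with $U(x_0)\le\min U+d$. Then Assumption 1 holds with $m=O(\gamma^{-1}d^2\log^2(2\kappa d))$, where $\gamma^{-1}$ is $O(\kappa d)$, $O(\kappa^2d)$ and $O(\kappa^2d^2)$ for the three samplers, respectively. Moreover:*

(a) *For the first two samplers and any partition into $q$ cells of positive probability, the occupation vectors are i.i.d., and*
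$$EN_1=O\!\left(\frac{\kappa\,q^2m^2}{\min_c\pi(A_c)}\right).$$

(b) *For all three samplers, any fixed $\alpha\ge0$, and any $g$ with $|g(x)|\le(1+|x-x_0|)^\alpha$, the tour lengths and recorded sums are i.i.d., and $EN_1$ is bounded by a polynomial in $\kappa$, $d$ and $1/\sigma$.*

*Proof.* We begin with (A1), using two known results.

Andrieu et al. (2024, Theorem 1) show that, under (7) and in any dimension $d$, the first sampler satisfies (A1) with
$$\gamma=1.972\times10^{-4}\,\ell^2e^{-2\ell^2}/(\kappa d).$$
The entropy contraction of Ascolani et al. (2024) for the Gibbs sampler yields, on linearization,
$$\operatorname{Var}_\pi f\le\kappa\sum_{i=1}^dE_\pi\operatorname{Var}(f\mid x_{(-i)}).$$

Put $\mathcal E_i(f)=\langle f,(I-P_i)f\rangle$. Apply the first result to each one-dimensional conditional distribution, and then apply the second. For $E_\pi f=0$ this gives

$$\sum_i\mathcal E_i(f)\ge c\kappa^{-2}\|f\|^2 . \tag{8}$$

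Each $P_i$ is positive semidefinite. Indeed, its accepted part is built from the product of a Gaussian kernel and $\min\{\pi(x),\pi(y)\}$, and both are positive semidefinite kernels. Thus (8) proves (A1) for the random scan.

For the deterministic scan we use a standard comparison; see Gaitonde and Mossel (2024) and Kwon et al. (2026) for results of this kind. Number the factors in the order in which they act on functions. Let $f_0=f$, $f_i=P_if_{i-1}$ and $e_i=\mathcal E_i(f_{i-1})$. Since $0\preceq P_i\preceq I$,

$$\|f_i-f_{i-1}\|^2\le e_i\le\|f_{i-1}\|^2-\|f_i\|^2 .$$

Hence $\mathcal E_i(f)^{1/2}\le e_i^{1/2}+\|f-f_{i-1}\|\le\sum_{l\le i}e_l^{1/2}$. It follows that $\sum_i\mathcal E_i(f)\le d^2(\|f\|^2-\|f_d\|^2)$, and (8) gives (A1).

Next consider a single proposal $x+\zeta$, for which $E|\zeta|^2=\ell^2$. If $\zeta\cdot\nabla U(x)\le0$, it is accepted with probability at least $e^{-|\zeta|^2/2}$. By symmetry and Jensen's inequality, every update is accepted with probability at least $e^{-\ell^2/2}/2$. So every component moves within $n_0=O(d\log(2d\Lambda))$ iterations, except with probability $\eta/2$.

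Strong convexity shows that one of $U(x\pm\zeta)-U(x)$ is at least $|\zeta|^2/(2\kappa)$. Every update is therefore rejected with probability at least $c/\kappa$. For the first two samplers this gives $\beta\ge(c/\kappa)\min_c\pi(A_c)$.

For (A3), translate so that $U$ has minimum value $0$ at the origin. Convexity gives $U(2x)\ge2U(x)$. Hence $E_\pi e^{U/2}\le2^d$, and

$$\pi(U>t)\le2^de^{-t/2}. \tag{9}$$

Take $D=\{U\le U(x_0)+\Lambda/2\}$. Then $\pi(D^c)\le2^de^{-\Lambda/4}$, while $\pi(x)\ge(7\kappa)^{-d/2}e^{-d-\Lambda/2}$ on $D$. Also $\log M\le O(d\log(2d\Lambda))$. So the conditions on $D$ hold when $\Lambda$ is a large enough multiple of $d\log(2\kappa d)$. For part (a), take $D'=\mathbb R^d$.

For part (b), note that $|x|^2\le2\kappa U(x)$, so $D$ has diameter $O(\sqrt{\kappa\Lambda})$. The lengths of the proposed displacements in $n_0$ iterations have expected sum at most $\ell n_0d$. Let $D'$ be the ball about $x_0$ of radius $O(\sqrt{\kappa\Lambda})+2\ell n_0d/\eta$, with a large enough implied constant. Markov's inequality then completes (A2), and (9) completes (A3). On this ball $|g|$ is bounded by a polynomial in $\kappa$ and $d$. Theorem 3 now gives both conclusions. □

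*Remark* 4. Neath and Jones (2009, Section 4.2.5) found RS unworkable for a random walk on the random effects of a logit-normal model. Suppose that model has random effect variance $v$ and at most $m_0$ observations per group. The Hessian of its potential is diagonal, with entries in $[1/v,\ 1/v+m_0/4]$. Thus (7) holds after scaling, with $\kappa=1+vm_0/4$, however many random effects there are. The function that they average grows at most quadratically.

## 4.2 A function with no short tours

The next result shows that one cannot have both an arbitrary $g$ and no added noise.

**Theorem 4.** *Consider the Metropolis random walk of Section 4.1, with $d$ sufficiently large in terms of $\ell$. There is a measurable $g:\mathbb R^d\to[0,1]$ with the following property. If any random times make the pairs* (1) *i.i.d., then $EN_1\ge e^{d/2}$. In particular, this bound holds for the tours of every minorization* (2).

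*Proof.* Partition $\mathbb R^d$ into cubes of diameter one. Let $g$ be constant on each cube, with values that are linearly independent over the rationals. Then $S_r$ determines the time that tour $r$ spends in each cube, so these collections of times are i.i.d.

Suppose $\bar n=EN_1<\infty$. By the ergodic theorem, the expected time spent by a tour in a cube $A$ is $\bar n\,\pi(A)$.

Consider the step from the last state of one tour to the first state of the next. Either it is longer than $2\ell$, or the two tours visit cubes within distance $2\ell$ of each other. Long steps have limiting frequency at most $\Pr(\chi^2_d>4d)\le e^{-0.8d}$ per iteration, and hence at most $\bar ne^{-0.8d}$ per tour.

By independence, the second alternative has probability at most $\bar n^2\Pr(|Y-Y'|\le2\ell+2)$, where $Y$ and $Y'$ are independent draws from $\pi$. By (7), the density $\pi$ is at most one. The last probability is therefore at most the volume of a ball of radius $2\ell+2$, which is below $e^{-2d}$ for large $d$.

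The law of large numbers now gives $1\le\bar ne^{-0.8d}+\bar n^2e^{-2d}$. For large $d$ this forces $\bar n\ge e^{d/2}$. □

# A Proof of Theorem 3

In setting (a), attach to every time $t$ an independent duration $H'_t$ with the geometric law for $X^{(t)}$. It is used if a visit in step 1 begins at time $t$. Fairness is then defined for every visit, whichever step is in progress.

Divide time into windows of length $w=w_1+m$. Take $w_1=\lceil C_0L/\beta\rceil$ in (a), with $C_0$ chosen below, and $w_1=L$ in (b). Call the first $w_1$ iterations of a window its *head*. A window is *good* if its head ends in $D$ and, in setting (a), the head contains $L$ complete fair visits to each cell, each begun by an acceptance in the head.

Some round ends in every good window. If a split is in progress at some iteration of the head, it finishes within the window. Otherwise the whole head belongs to steps 1 and 2 of one round. Those steps are then over by the end of the head, and the split that follows finishes within the window.

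We next bound the probability that a window is bad when $X^{(0)}\sim\pi$. In setting (a), let $F_t$ indicate that an acceptance begins a fair visit to $A_c$ at time $t$. By reversibility, such visits begin at rate $a(x)\pi(dx)$, and each is fair with probability $2a(x)^2(1-a(x))$. Thus $\beta_c=EF_t\ge\beta$.

The variable $F_t$ depends only on three consecutive iterations and on $H'_t$. By (A1),

$$|\operatorname{Cov}(F_t,F_{t+s})|\le\beta_c(1-\gamma)^{s-3},\qquad s\ge3 .$$

The count in a head therefore has mean $(w_1-2)\beta_c$ and variance at most $Cw_1\beta_c/\gamma$. By Chebyshev's inequality, for large $C_0$, some cell falls short with probability at most $Cq/(C_0\gamma L)$. Since $m\ge6/\gamma$, we have $\gamma L\ge q$. So a universal $C_0$ makes this probability at most $0.001$. Also $\pi(D^c)\le0.002$. In both settings, a window is bad with probability at most $0.003$.

Define $\mathcal Tf(x)=E_x[I(\text{first window is bad})f(X^{(w_1)})]$. This operator is a contraction on $L^2(\pi)$, and $\|\mathcal T1\|^2\le0.003$. Write $f$ as its mean plus a centered part. For $s\ge m$, (A1) gives

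$$\|\mathcal TP^sf\|\le\left(\sqrt{0.003}+e^{-6}\right)\|f\|\le\|f\|/16 .$$

Heads are separated by at least $m$ iterations. By the Markov property, any $i$ specified windows are all bad with probability at most $16^{-i}$. Hence at least half of the first $t$ windows are bad with probability at most $2^t16^{-t/2}=2^{-t}$.

Since $\nu(\cdot)\le3\pi(\cdot)$, this probability is at most $3\cdot2^{-t}$ when $X^{(0)}\sim\nu$. In particular there are infinitely many good windows, so all rounds are finite. By Theorems 1 and 2, each round ends the current tour with conditional probability at least $1/4$. Therefore

$$\Pr(N_1>tw)\le3\cdot2^{-t}+(3/4)^{t/2}\le4\,(7/8)^t .$$

As for the work, steps 1 and 2 use at most three proposals for each one made by the sampler. A tour has at most four rounds on average, and each split takes expected work at most $Cm$. Since $N_1\ge m$, the expected total is at most $C\,EN_1$. □

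# B Standard errors from the tours

Assume the conditions of Theorem 3. In setting (a), let $g$ be constant on the cells. In setting (b), suppose $E_\pi|g|^{2+e}<\infty$ for some $e>0$, and let $S_r$ be the sum of the recorded values.

The law of each $X^{(t)}$ is at most three times $\pi$, and $N_1$ has an exponential tail. Minkowski's and Hölder's inequalities therefore give $ES_1^2<\infty$. The ergodic theorem gives $ES_1=EN_1\,E_\pi g$.

After $R$ tours, put

$$\bar g=\frac{\sum_rS_r}{\sum_rN_r},\qquad\bar N=\frac1R\sum_rN_r,\qquad\hat\xi^2=\frac1{R\bar N^2}\sum_{r=1}^R(S_r-N_r\bar g)^2 .$$

The i.i.d. central limit theorem and the strong law show that $\sqrt R(\bar g-E_\pi g)$ converges in distribution to $\mathrm N(0,\xi^2)$, and that $\hat\xi^2\to\xi^2$ almost surely. Here $\xi^2=\operatorname{Var}(S_1-N_1E_\pi g)/(EN_1)^2$. When $\xi^2>0$, the interval $\bar g\pm z\hat\xi/\sqrt R$ has the usual asymptotic coverage. These are the formulas of Neath and Jones (2009, Appendix B), with no correction for dependence between tours.

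In setting (b), the independent noise adds $\sigma^2$ to the asymptotic variance per iteration. Consequently $\bar N\hat\xi^2-\sigma^2$ is strongly consistent for the asymptotic variance of the noise-free ergodic average.
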